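# A Short Proof of the One-Dimensional Reduction for Bounding Unfairness from Label Proportions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The minimal discrepancy is the best combination of error and unfairness that is consistent with a classifier's true and predicted label proportions in each sub-population. Sabato, Treister and Yom-Tov showed that for binary classifiers it can be found by searching a finite grid and one line segment per sub-population. We give a short, self-contained proof of this theorem. We take an optimal solution of maximal norm, and show that if it were not of the claimed form, it could be shifted in two opposite directions and remain optimal. The proof covers all inputs, including degenerate ones, and requires no calculation of breakpoints or boundary limits.

**Keywords:** Equalized odds, fairness auditing, label proportions, concave minimization

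## 1. Introduction

The auditor of a classifier often sees only aggregate numbers. For example, a lender may publish the share of customers that it flags as likely to default in each district, while a regulator publishes the actual default rates. These numbers do not determine the false positive and false negative rates in any district. They can nonetheless rule out that the classifier is both accurate and fair.

Sabato, Treister and Yom-Tov (2024) quantify this using the *minimal discrepancy*, the smallest weighted sum of unfairness and error that the published numbers allow. Calculating it means minimizing a function that is neither convex nor continuous. Their main theorem (Theorem 3 in their paper) reduces this task to finitely many one-dimensional problems, and is the basis of their algorithm for binary classifiers.

In this work, we give a simpler proof of that theorem. The problem has two kinds of unknowns: the error rates of the sub-populations, and a baseline to which they are compared. The earlier proof eliminates the former, and must then analyze a complicated function of the baseline. We keep all the unknowns. When we move a coordinate of the baseline, every rate that equals it moves with it. Each term of the objective is then locally concave along the motion, and the theorem follows.

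**Paper structure.** Section 2 reviews earlier work, and Section 3 defines the problem. The theorem is stated and proved in Section 4. Section 5 compares the two proofs. Appendix A matches our notation to that of the original statement.

## 2. Related work

Hardt et al. (2016) introduced equalized odds, which asks for the same false positive and false negative rates in all sub-populations. Sabato and Yom-Tov (2020) proposed the unfairness measure used here, together with the problem of bounding the discrepancy from aggregate statistics. They also observed the piecewise concavity of the function $\eta$ defined below, on which our proof relies as well.

The closest work is Sabato et al. (2024), from which we take the theorem and its candidate sets. The binary problem is also the subject of a journal article (Sabato and Yom-Tov, n.d.), and the multiclass problem is studied in Sabato et al. (2025). We had access only to the abstracts of the 2020 paper and of the journal article. Our comparison is therefore with the proof in Sabato et al. (2024), which is the simplest earlier proof known to us.

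The devices that we use are classical. Marginals confine the conditional rates of a $2\times2$ table to a segment, known in ecological inference as a tomography line (King, 1997). Its endpoints are the bounds of Duncan and Davis (1953). Shifting points that share an off-grid coordinate is an idea familiar from the grid theorem of Hanan (1966) for rectilinear Steiner trees; see also Blass and Gurevich (2017). Maximizing the norm is a standard way of selecting an extreme point. No result from any of these works is assumed below.

## 3. Preliminaries

Let $\mathcal G$ be a finite set of sub-populations, called *regions*, and let the labels be $0$ and $1$. For each $g\in\mathcal G$ we are given its weight $w_g\ge0$, the proportion $\pi_g^y$ of each true label $y$, and the proportion $\hat p_g$ of positive predictions.

The unknown error rates in region $g$ form a point $x_g=(x_g^0,x_g^1)\in[0,1]^2$. Here $x_g^y$ is the probability of a wrong prediction given true label $y$, and is set to zero if $\pi_g^y=0$. The rates agree with the inputs exactly when
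$$\pi_g^0x_g^0+\pi_g^1(1-x_g^1)=\hat p_g. \tag{1}$$

Let $\mathcal G^1:=\{g\mid\pi_g^1>0\}$ and $\mathcal G^+:=\{g\mid\pi_g^0,\pi_g^1>0\}$. For $g\in\mathcal G^1$, put $r_g:=1-\hat p_g/\pi_g^1$ and $q_g:=\pi_g^0/\pi_g^1$. For $g\in\mathcal G^+$, put
$$\ell_g:=\max\{0,-r_g/q_g\},\qquad u_g:=\min\{1,(1-r_g)/q_g\}.$$
The solutions of Eq. (1) form a closed segment, possibly a single point:
$$
L_g=\begin{cases}
\{(v,\,r_g+q_gv)\mid v\in[\ell_g,u_g]\} & g\in\mathcal G^+,\\
\{(\hat p_g,0)\} & \pi_g^1=0,\\
\{(0,r_g)\} & \pi_g^0=0.
\end{cases} \tag{2}
$$
In the first case, $L_g$ is non-empty because it contains $(\hat p_g,1-\hat p_g)$.

Unfairness is the smallest fraction of the population that must be regarded as deviating from a common baseline $a=(a^0,a^1)\in[0,1]^2$. For a baseline rate $s$ and an actual rate $t$, define $\eta:[0,1]^2\to[0,1]$ by
$$
\eta(s,t):=\begin{cases}
1-t/s & t<s,\\
1-(1-t)/(1-s) & t>s,\\
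0 & t=s.
\end{cases} \tag{3}
$$
Clearing denominators shows that for $c\in[0,1]$,
$$\eta(s,t)\le c\iff(1-c)s\le t\le(1-c)s+c. \tag{4}$$
Thus $\eta(s,t)$ is the least fraction of individuals who must deviate from rate $s$ to produce the overall rate $t$. Accordingly, for $x=(x_g)_{g\in\mathcal G}$,
$$
\mathrm{unfairness}(x):=\min_{a\in[0,1]^2}\sum_{g,y}w_g\pi_g^y\,\eta(a^y,x_g^y),\qquad
\mathrm{error}(x):=\sum_{g,y}w_g\pi_g^y\,x_g^y.
$$

For $\beta\in[0,1]$, the minimal discrepancy $\mathrm{mindisc}_\beta$ is the least value of $\beta\cdot\mathrm{unfairness}(x)+(1-\beta)\cdot\mathrm{error}(x)$ subject to Eq. (1). Denote
$$\tau_\beta(s,t):=\beta\,\eta(s,t)+(1-\beta)t,\qquad \Phi(a,x):=\sum_{g,y}w_g\pi_g^y\,\tau_\beta(a^y,x_g^y).$$
Merging the two minimizations gives
$$\mathrm{mindisc}_\beta=\min_{(a,x)\in K}\Phi(a,x),\qquad\text{where }K:=[0,1]^2\times\prod_{g\in\mathcal G}L_g. \tag{5}$$
All these minima are attained. Indeed, by Eq. (4) the sublevel sets of $\eta$ are closed, so $\eta$ and $\Phi$ are lower semicontinuous, and the domains are compact and non-empty.

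## 4. Reducing the minimization to one dimension

We state the theorem in Section 4.1 and prove it in Section 4.2.

### 4.1 The candidate solutions

The candidates for the baseline are
$$\mathrm{Pairs}:=(V_0\times V_1)\cup\bigcup_{g\in\mathcal G^+}L_g,$$
where, discarding values outside $[0,1]$,
$$
\begin{aligned}
V_0&:=\{0,1\}\cup\{-r_g/q_g,\ (1-r_g)/q_g\}_{g\in\mathcal G^+}\cup\{\hat p_g\}_{g\in\mathcal G},\\
V_1&:=\{0,1\}\cup\{r_g,\ r_g+q_g\}_{g\in\mathcal G^1}.
\end{aligned}
$$

Given a baseline $a$, let $S_g(a)$ consist of the endpoints of $L_g$ and the points of $L_g$ that agree with $a$ in some coordinate. For $g\in\mathcal G^+$, these are the points of Eq. (2) with
$$v\in\{\ell_g,\ u_g,\ a^0,\ (a^1-r_g)/q_g\}\cap[\ell_g,u_g].$$
For the other regions, $S_g(a)$ is the single point of $L_g$. Define
$$F(a):=\sum_{g\in\mathcal G}w_g\min_{x_g\in S_g(a)}\ \sum_{y\in\{0,1\}}\pi_g^y\,\tau_\beta(a^y,x_g^y).$$

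**Theorem 1 (Sabato et al., 2024, Theorem 3)** *For all inputs and all $\beta\in[0,1]$,*
$$\mathrm{mindisc}_\beta=\min_{a\in\mathrm{Pairs}}F(a).$$

It therefore suffices to search $O(|\mathcal G|^2)$ points and $|\mathcal G^+|$ segments, checking at most four candidates per region for each baseline.

### 4.2 Proof of Theorem 1

We use two observations, both read directly from the definitions.

**(A)** *The endpoints of every $L_g$ lie in $V_0\times V_1$. In particular, $L_g\subseteq\mathrm{Pairs}$ also for $g\notin\mathcal G^+$.*

Indeed, for $g\in\mathcal G^+$ each endpoint is one of $(0,r_g)$, $(-r_g/q_g,0)$, $(1,r_g+q_g)$ and $((1-r_g)/q_g,1)$. For the other regions, $L_g$ is the point $(\hat p_g,0)$ or $(0,r_g)$.

**(B)** *Let $s,t\in[0,1]$ be affine functions of a parameter $\lambda$ near $0$. Then $\tau_\beta(s,t)$ is concave in $\lambda$ near $0$ if $s$ and $t$ are identically equal, or if they differ at $\lambda=0$ and one of them is constant.*

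Indeed, $(1-\beta)t$ is affine, so only $\eta$ matters. In the first case $\eta\equiv0$. In the second case, near $\lambda=0$ either $\eta=1-t/s$ with $s>0$ throughout, or $\eta=1-(1-t)/(1-s)$ with $s<1$ throughout. Both expressions are affine in $t$ and concave in $s$.

**Proof** [of Theorem 1] Since $\Phi$ is lower semicontinuous, its minimizers on $K$ form a non-empty compact set. Let $z=(a,x)$ be a minimizer of maximal Euclidean norm.

Call a direction $d\neq0$ a *slide* if, for $\lambda$ near $0$, the point $z+\lambda d$ lies in $K$ and $\Phi(z+\lambda d)$ is concave in $\lambda$. No slide exists. Otherwise, for small $\lambda>0$ we would have
$$\Phi(z+\lambda d)+\Phi(z-\lambda d)\le2\Phi(z),$$
so both points $z\pm\lambda d$ would be minimizers, and one of them has a larger norm than $z$.

*First, $x_g\in S_g(a)$ for every $g$.* Otherwise, $x_g$ is not an endpoint of $L_g$, and it differs from $a$ in both coordinates. By (B), moving $x_g$ alone along $L_g$ is then a slide.

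*Second, $a\in\mathrm{Pairs}$.* Suppose not. Then $a^y\notin V_y$ for some $y$, and in particular $0<a^y<1$. Let
$$T:=\{g\in\mathcal G\mid x_g^y=a^y\}.$$
For each $g\in T$, (A) has two consequences:

- Since $x_g^y\notin V_y$, it lies strictly between the $y$-coordinates of the endpoints of $L_g$.
- Since $x_g\in\mathrm{Pairs}$, we have $x_g\ne a$, hence $x_g^{1-y}\ne a^{1-y}$.

Replace $a^y$ by $a^y+\lambda$, and for each $g\in T$, move $x_g$ to the point of $L_g$ whose $y$-coordinate is $a^y+\lambda$. Keep everything else fixed. By the first item, this motion is well defined, affine in $\lambda$, and stays in $K$ for $\lambda$ near $0$. By the second item and the definition of $T$, the two arguments of $\tau_\beta$ in each term of $\Phi$ behave as follows.

| | Term of label $y$ | Term of label $1-y$ |
|---|---|---|
| $g\in T$ | they remain equal | they differ, and $a^{1-y}$ is constant |
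| $g\notin T$ | they differ, and $x_g^y$ is constant | both are constant |

Every term is thus constant or, by (B), concave near $\lambda=0$. So the motion is a slide, a contradiction.

By the first claim, $F(a)\le\Phi(a,x)=\mathrm{mindisc}_\beta$. Conversely, every value of $F$ is a value of $\Phi$ on $K$, and so is at least $\mathrm{mindisc}_\beta$ by Eq. (5). Since $a\in\mathrm{Pairs}$, the theorem follows. $\blacksquare$

## 5. Discussion

The proof of Sabato et al. (2024) has four stages:

1. Their Lemma 2 eliminates the regional rates, after which $F$ is written as a sum of minima of $4|\mathcal G|$ extended-valued functions.
2. Their Lemma 5 finds the intervals of concavity of each of these functions, using a five-case formula for the breakpoints.
3. Their Lemma 6 passes to a common refinement of these intervals, and treats the discontinuities at $0$ and $1$ by limits.
4. The breakpoint sets are calculated for both labels, and the two coordinate-wise statements are combined in a three-case argument.

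The proof above replaces all four stages by one extremal choice and two motions. Since it is local, it needs no breakpoints or partitions. The discontinuities of $\eta$ matter only for the existence of a minimizer, which Eq. (4) settles. The two labels are treated at once, and degenerate regions are simply segments of length zero.

The proof also explains the form of $\mathrm{Pairs}$. A slide of $a^y$ can be obstructed in two ways. Either a moving point is at the end of its range, which gives the sets $V_y$, or some $x_g$ agrees with $a$ in both coordinates, which gives the segments.

Lastly, we used nothing about $\tau_\beta$ beyond lower semicontinuity and (B). The same reduction therefore holds if each term has its own real-valued cost function with these two properties. For instance, one may replace $\eta(s,t)$ by $|s-t|$, or price false positives and false negatives differently in each region.

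## References

A. Blass and Y. Gurevich. On the rectilinear Steiner problem. *Bulletin of the EATCS*, 121, 2017.

O. D. Duncan and B. Davis. An alternative to ecological correlation. *American Sociological Review*, 18(6):665–666, 1953.

M. Hanan. On Steiner's problem with rectilinear distance. *SIAM Journal on Applied Mathematics*, 14(2):255–265, 1966.

M. Hardt, E. Price, and N. Srebro. Equality of opportunity in supervised learning. In *Advances in Neural Information Processing Systems*, pages 3315–3323, 2016.

G. King. *A Solution to the Ecological Inference Problem*. Princeton University Press, 1997.

S. Sabato and E. Yom-Tov. Bounding the fairness and accuracy of classifiers from population statistics. In *International Conference on Machine Learning*, PMLR 119, pages 8316–8325, 2020.

S. Sabato and E. Yom-Tov. Bounding the fairness of a classifier using population-level statistics. *Journal of Artificial Intelligence Research*, n.d. https://jair.org/index.php/jair/article/view/21172.

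S. Sabato, E. Treister, and E. Yom-Tov. Fairness and unfairness in binary and multiclass classification: Quantifying, calculating, and bounding. Earlier version of arXiv:2206.03234, 2024.

S. Sabato, E. Treister, and E. Yom-Tov. Disparate conditional prediction in multiclass classifiers. In *International Conference on Machine Learning*, 2025.

## Appendix A. Correspondence with the original statement

This appendix is not used in the proof. In the notation of Sabato et al. (2024), our $a$, $x_g^y$, $\hat p_g$ and $[\ell_g,u_g]$ are $\alpha_b$, $\alpha_g^y$, $\hat p_g^1$ and $\mathrm{dom}_g$. Their set $S_g$ lists the first coordinates of the points in ours. Three conventions deserve comment.

**The error term.** They define $\tau_\beta$ on rates of correct prediction, with error term $(1-\beta)(1-t)$, and keep the symbol after passing to error rates. Since $\eta(1-s,1-t)=\eta(s,t)$, our $\tau_\beta$ is the same cost expressed in error rates. The proof is unchanged if the other error term is used in both $\Phi$ and $F$, because it is also affine.

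**Absent labels.** If $\pi_g^y=0$, then $x_g^y$ affects neither Eq. (1) nor the objective. Fixing it at zero thus changes neither $\mathrm{mindisc}_\beta$ nor $F$.

**Grid values outside $[0,1]$.** We discard these because $\eta$ is defined only on the unit square. Theorem 1 also holds if they are kept and evaluated by Eq. (3). In that case $\eta(s,t)\ge\eta(0,t)$ for $s<0$ and $\eta(s,t)\ge\eta(1,t)$ for $s>1$, so $F\ge\mathrm{mindisc}_\beta$ at the additional points.
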